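# A fourth-root lower bound for the hybrid three-term HS–PRP conjugate gradient method with exact line search on quadratics, and a range in which it is sharp

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid three-term HS–PRP conjugate gradient method of Malik et al. owes its global convergence proof to a safeguard with a parameter $\mu$. We measure the cost of this safeguard on strictly convex quadratics with condition number at most $\kappa$, using exact line search, exact arithmetic and the standard first direction. For $\mu\le1/2$ and $\kappa\ge C_0\mu^{-2}$, we construct quadratics in four variables on which reducing the objective error by a factor $\epsilon$ takes $\Omega((\kappa^{1/4}\mu^{-3/2}+\mu^2\kappa)\ln(1/\epsilon))$ iterations. Without the safeguard, four iterations suffice. We also prove the upper bound $O((\kappa^{1/4}\mu^{-3/2}+\mu^{2/3}\kappa)\ln(1/\epsilon))$ in each fixed dimension. Hence the worst case is $\Theta(\kappa^{1/4}\mu^{-3/2}\ln(1/\epsilon))$ for fixed dimension $n\ge4$ and $C_0\mu^{-2}\le\kappa\le\mu^{-26/9}$. The absolute constant $C_0$ is large, so this range is nonempty only for small $\mu$.

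**Keywords:** conjugate gradient method; safeguard; convex quadratic; iteration complexity; lower bound

**Mathematics Subject Classification:** 65K05, 90C52, 90C60

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is continuously differentiable. A conjugate gradient (CG) method generates points $x_{k+1}=x_k+\alpha_kd_k$. Write $g_k=\nabla f(x_k)$ and $r_{k-1}=g_k-g_{k-1}$. The classical directions are $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. The Hestenes–Stiefel (HS) [5] and Polak–Ribière–Polyak (PRP) [10, 11] coefficients are
$$\beta_k^{HS}=\frac{g_k^Tr_{k-1}}{d_{k-1}^Tr_{k-1}},\qquad \beta_k^{PRP}=\frac{g_k^Tr_{k-1}}{\|g_{k-1}\|^2}.$$
On a strictly convex quadratic with condition number $\kappa$ and with exact line search, both methods stop within $n$ iterations. They reduce the error by a factor $\epsilon$ in $O(\sqrt\kappa\ln(1/\epsilon))$ iterations, compared with $O(\kappa\ln(1/\epsilon))$ for steepest descent [9].

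To secure convergence on general problems, several hybrid three-term methods replace the denominator by a maximum [1, 4, 13]. The HTHP method of Malik, Sulaiman, Abubakar, Ardaneswari and Sukono [7] uses
$$n_k=\max\{\mu\|d_{k-1}\|\|r_{k-1}\|,\ d_{k-1}^Tr_{k-1},\ \|g_{k-1}\|^2\},\qquad\mu>0.\tag{1.2}$$
They prove sufficient descent and $\liminf\|g_k\|=0$ under the weak Wolfe line search, but give no rate. We ask how good a rate can be added in the most favorable setting, a convex quadratic with exact line search.

**Definition 1.** *The number $N_n(\epsilon,\kappa,\mu)$ is the largest number of iterations that HTHP with exact line search needs to reach $f(x_k)-\min f\le\epsilon(f(x_0)-\min f)$. The maximum is over all starting points and all strictly convex quadratics on $\mathbb R^n$ with condition number at most $\kappa$.*

The closest earlier results concern methods without this safeguard. Crowder and Wolfe [2] showed that CG can converge only linearly on a quadratic if the standard start is not used. Powell [12] proved that such a run either terminates or converges only linearly. On general smooth strongly convex functions, Das Gupta et al. [3] found examples on which PRP does no better than gradient descent. Kuruzov et al. [6] proved a lower bound of order $\kappa\ln(1/\epsilon)$ for the plane-search form of CG. These examples need a nonstandard start or a nonquadratic objective. Here the start is standard and the objective is quadratic, so the safeguard causes all of the delay.

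The contributions are as follows. They assume exact line search, exact arithmetic, $\mu\le1/2$ and $\epsilon\le1/4$.

(1) For $n\ge4$ and $\kappa\ge C_0\mu^{-2}$, we prove $N_n\ge c(\kappa^{1/4}\mu^{-3/2}+\mu^2\kappa)\ln(1/\epsilon)$ with absolute constants $c,C_0>0$.

(2) For $\kappa\ge\mu^{-2}$, we prove $N_n\le C_n(\kappa^{1/4}\mu^{-3/2}+\mu^{2/3}\kappa)\ln(1/\epsilon)$. Thus (1) is sharp in each fixed dimension when $\kappa\le\mu^{-26/9}$.

(3) The upper bound holds with a constant independent of $n$ if $\kappa^{1/4}\mu^{-3/2}$ is replaced by $\kappa^{2/7}\mu^{-10/7}$.

Two tools are borrowed. The function $X$ in Section 3 is a form of the classical integrals of the geodesic flow on an ellipsoid; see Moser [8]. The fixed-point argument in Section 4 follows the idea of topological shadowing; see Zgliczyński and Gidea [14]. The facts needed about both are proved here.

Section 2 specializes the method to quadratics. Section 3 proves the upper bounds, and Section 4 constructs the slow runs. Section 5 combines them, and Section 6 concludes.

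## 2. Formulation and algorithm

The HTHP direction [7] is $d_0=-g_0$ and
$$d_k=-g_k+\left(\frac{g_k^Tr_{k-1}}{n_k}-\frac{\|r_{k-1}\|^2g_k^Td_{k-1}}{n_k^2}\right)d_{k-1}+c_k\frac{g_k^Td_{k-1}}{n_k}r_{k-1},$$
where $0\le c_k\le\bar c<1$. The following assumptions hold throughout.

**Assumption 1.** *The function $f$ is quadratic, and its Hessian $A$ is positive definite with condition number at most $\kappa$.*

**Assumption 2.** *The line search and the arithmetic are exact, and $0<\mu\le1/2$.*

Then $g_k^Td_{k-1}=0$, $g_k^Td_k=-\|g_k\|^2$ and $d_{k-1}^Tr_{k-1}=\|g_{k-1}\|^2$. The parameter $c_k$ drops out, and the method takes the following form.

**Algorithm 1: HTHP with exact line search**

Input: $x_0$ and $\mu$. Set $k=0$.

Step 1: If $g_k=0$, stop.

Step 2: If $k=0$, set $d_0=-g_0$. Otherwise set
$$d_k=-g_k+\beta_kd_{k-1},\qquad\beta_k=\frac{g_k^Tr_{k-1}}{\max\{\mu\|d_{k-1}\|\|r_{k-1}\|,\ d_{k-1}^Tr_{k-1}\}}.\tag{2.1}$$

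Step 3: Set $\alpha_k=\|g_k\|^2/(d_k^TAd_k)$ and $x_{k+1}=x_k+\alpha_kd_k$. Increase $k$ and go to Step 1.

**Remark 1.** *The Kantorovich inequality states that $d^TAd\ge\frac{2\sqrt\kappa}{\kappa+1}\|d\|\|Ad\|$. If $2\sqrt\kappa/(\kappa+1)\ge\mu$, which means roughly $\kappa\le4/\mu^2$, Algorithm 1 is therefore linear CG and stops within $n$ iterations.*

Let $\theta_k$ be the angle between $d_k$ and $-g_k$, and put
$$F_k=g_k^TA^{-1}g_k=2(f(x_k)-\min f),\qquad\Delta_k=F_k-F_{k+1},\qquad\ell_k=\|g_k\|\cos\theta_k.$$
For any value of $\beta_k$, the relations $g_{k+1}^Td_k=g_k^Td_{k-1}=0$ give
$$g_{k+1}^Tg_k=\beta_kg_{k+1}^Td_{k-1}=\alpha_k\beta_k(\beta_k-\beta_k^{HS})\,d_{k-1}^TAd_{k-1}.\tag{2.2}$$

**Lemma 1.** *Let $\|A\|=1$. Until Algorithm 1 stops, $\|g_k\|^2\le\Delta_k$ and $\cos\theta_k\ge\mu/2$. For $k\ge1$ we also have $\beta_k>0$ and*
$$\ell_k^2(1+\cos^2\theta_k)\le\ell_{k-1}^2+\mu^2\Delta_{k-1}.\tag{2.3}$$

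*Proof.* The coefficient $\beta_k$ lies between $0$ and $\beta_k^{HS}$. Hence
$$d_k^TAd_k=g_k^TAg_k-\beta_k(2\beta_k^{HS}-\beta_k)d_{k-1}^TAd_{k-1}\le\|g_k\|^2,$$
so $\Delta_k=\|g_k\|^4/(d_k^TAd_k)\ge\|g_k\|^2$. This is also true for $k=0$.

By (2.2) and $g_1^Tg_0=0$, we have $g_k^Tr_{k-1}\ge\|g_k\|^2$. Thus $\beta_k>0$ and
$$\tan\theta_k=\frac{g_k^Tr_{k-1}}{\|g_k\|\max\{\mu\|r_{k-1}\|,\ell_{k-1}\}}.\tag{2.4}$$
This gives $\tan\theta_k\le1/\mu$ and $\ell_k/\sin\theta_k\le\max\{\mu\|r_{k-1}\|,\ell_{k-1}\}$. Since $\|r_{k-1}\|^2\le r_{k-1}^TA^{-1}r_{k-1}=\Delta_{k-1}$, we obtain (2.3). □

## 3. Convergence result

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\kappa\ge\mu^{-2}$. There are a constant $C_n$, depending only on $n$, and an absolute constant $C$ such that any $2N$ consecutive iterations at least halve $F_k$ if*

*(a) $N\ge C_n(\kappa^{1/4}\mu^{-3/2}+\mu^{2/3}\kappa)$, or*

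*(b) $N\ge C(\kappa^{2/7}\mu^{-10/7}+\mu^{2/3}\kappa)$.*

*Proof.* We first prove (a). Implied constants may depend on $n$, but not on $C_n$.

Scale $A$ so that its spectrum lies in $[m,1]$, with $\|A\|=1$ and $m=1/\kappa$. Suppose that some $2N$ iterations do not halve $F_k$. Scale the gradients so that $1/2\le F_k\le1$ during these iterations. Then $\sum\Delta_k\le1/2$.

One of the first $N$ iterations has $\Delta_k\le1/(2N)\le\mu^2$. Relabel it as iteration $0$. All sums below run over $1\le k\le N$. By Lemma 1,
$$\sum\ell_k^2\cos^2\theta_k\le\ell_0^2+\mu^2/2\le2\mu^2.\tag{3.1}$$

*Step 1: identities along the path.* Parametrize the polygon $x_1,\dots,x_{N+1}$ by arc length $s$. Let $g$ be the gradient along it and $F=g^TA^{-1}g$. On edge $k$ put $p=-d_k/\|d_k\|$. Then $dg=-Ap\,ds$ and $dF=-2g^Tp\,ds\le0$. At the vertex $x_k$,
$$p\mapsto p\sin\theta_k+\tau_kg_k,\qquad\tau_k=\cos\theta_k/\|g_k\|.$$
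For $\omega\ge m$ define
$$U=g^T(A+\omega I)^{-1}g,\quad V=g^T(A+\omega I)^{-1}p,\quad W=p^TA(A+\omega I)^{-1}p,\quad X=UW+\omega V^2.$$
On an edge, $W\in(0,1)$ is constant and
$$dU=2\omega V\,ds+dF,\qquad dV=-W\,ds,\qquad dX=W\,dF.\tag{3.2}$$
The difference $U-X$ is $\omega$ times the Gram determinant of $g,p$ in the inner product given by $(A+\omega I)^{-1}$. Hence, at a vertex,
$$V\mapsto V\sin\theta_k+\tau_kU,\qquad X\mapsto X+(U-X)\cos^2\theta_k.\tag{3.3}$$
We also have
$$\omega V^2\le X\le U\le1,\qquad U\ge\frac{mF}{m+\omega}\ge\frac m{4\omega}.\tag{3.4}$$
By (3.2), the total decrease of $X$ is at most $1/2$. Its total increase is therefore at most $3/2$. Evaluating $X$ on arrival at each vertex, we get
$$\sum(U-X)\cos^2\theta_k\le3/2.\tag{3.5}$$

*Step 2: a cutoff.* Put $K=144$ and $\Lambda=\mu^2N/(384K(n+2))$. For large $C_n$ we have $\Lambda>1$. Let
$$m=\omega_1<\dots<\omega_J=\Lambda m$$
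consist of these two endpoints and the eigenvalues strictly between them. Thus $J\le n+2$.

Call a vertex *good* if $\|g_k\|^2\le2/N$ and, on arrival, $X\ge U/2$ at all the values $\omega_i$ and $K\omega_i$. By Lemma 1, the first condition fails at most $N/4$ times. By (3.4) and (3.5), the second fails at most $48K\Lambda/\mu^2$ times for each of the $2J$ values. So at least $N/2$ vertices are good.

Let $h(t)$ equal $0$ for $t\le1/2$, equal $1$ for $t\ge1$, and be linear in between. Define
$$\chi=\prod_{i=1}^Jh\!\left(\frac{8\omega_iX(\omega_i)}m\right)h\!\left(\frac{2KX(K\omega_i)}{X(\omega_i)}\right)h\!\left(\frac{2X(\omega_i)}{X(K\omega_i)}\right),$$
and let $\chi_k$ be its value on arrival at $x_k$. Since $U(\omega)/K\le U(K\omega)\le U(\omega)$, we have $\chi_k=1$ at good vertices. Hence
$$\Gamma:=\sum\chi_k\tau_k\ge\mu N^{3/2}/6.\tag{3.6}$$
Wherever $\chi>0$,
$$X(\omega_i)\ge\frac m{16\omega_i},\qquad\frac1{4K}\le\frac{X(K\omega_i)}{X(\omega_i)}\le4.\tag{3.7}$$
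So the derivatives of $\chi$ with respect to the values of $X$ are $O(\Lambda)$. Its total variation along the path is also $O(\Lambda)$.

All errors below will be bounded in terms of
$$\mathcal E=\sqrt\kappa\left(\Lambda+\sum\chi_k\cos^2\theta_k\right).$$
Since $\cos^2\theta_k=\tau_k\ell_k$, Hölder's inequality and (3.1) give $\sum\chi_k\cos^2\theta_k\le\Gamma^{2/3}(2\mu^2)^{1/3}$. With (3.6), this yields
$$\mathcal E/\Gamma=O\big(\mu^{1/3}\sqrt{\kappa/N}\big).\tag{3.8}$$
This ratio is as small as we wish when $C_n$ is large.

*Step 3: the path is long.* The function $z=g^TA^{-1}p$ satisfies $|z|\le\sqrt\kappa$ and $dz=-ds$. At a vertex it becomes $z\sin\theta_k+\tau_kF_k$. Adding all the changes of $\chi z$ gives
$$\int\chi\,ds=\sum\chi_k\tau_kF_k+O(\mathcal E)\ge\Gamma/4.\tag{3.9}$$

*Step 4: passing from $\omega_i$ to $\omega_{i+1}$.* Put $I_i=\int\chi U(\omega_i)\,ds$. By (3.4) and (3.9), $I_1\ge\Gamma/16$.

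Fix $i<J$ and write $\omega=\omega_i$. Use subscripts $1$ and $2$ for values at $\omega$ and $K\omega$. Consider
$$Q=U_1^3\left(\frac{V_1}{U_1}-\frac{V_2}{U_2}\right).$$
By (3.3), a vertex multiplies $Q$ by $\sin\theta_k$. With $y=U_1V_2/U_2$, equation (3.2) gives on an edge
$$dQ=\left[\frac{U_1^3X_2}{U_2^2}-U_1X_1+\omega U_1(5V_1^2-6V_1y+Ky^2)\right]ds+O(|V_1|+|V_2|)\,|dF|.$$
The quadratic form in parentheses is nonnegative. By (3.4), both $Q$ and $|V_1|+|V_2|$ are $O(\sqrt{(X_1+X_2)/\omega})$. By (3.7), this is $O(\sqrt\kappa X_1)$ wherever $\chi>0$.

Now add all the changes of $\chi Q/X_1$, which is $O(\sqrt\kappa)$. At a vertex, first multiply $Q$ by $\sin\theta_k$, and then increase the values of $X$ continuously. The bound on $Q$ stays valid during both operations. The factors $\sin\theta_k$ contribute $O(\sqrt\kappa\sum\chi_k\cos^2\theta_k)$. The changes of $X$ contribute $O(\sqrt\kappa\Lambda)$, and the term in $|dF|$ contributes $O(\sqrt\kappa)$. Therefore
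$$\int\chi U_1\frac{U_1^2X_2}{U_2^2X_1}\,ds\le I_i+O(\mathcal E).$$
Where $U_2\le3U_1/K$ and $\chi>0$, the fraction in this integral is at least $K/36=4$. That part of the path thus contributes at most $I_i/4+O(\mathcal E)$ to $I_i$.

On the rest of the path, $U_2>3U_1/K$. The eigenvalues at most $\omega$ contribute at most $2U_1/K$ to $U_2$. So the remaining eigenvalues contribute at least $U_1/K$ to $U_2$, and hence to $F$. They are all at least $\omega_{i+1}$, which gives $U(\omega_{i+1})\ge U_1/(2K)$. It follows that
$$I_{i+1}\ge\frac{3}{8K}I_i-O(\mathcal E).$$
Since $J\le n+2$, (3.8) yields $\Gamma=O(I_J)$.

*Step 5: the decrease of $F$.* Let $s_k$ be the length of edge $k$. Then $\Delta_k=s_k\ell_k\ge\mu s_k\|g_k\|/2$ and $\Delta_k\ge ms_k^2$. On this edge, the triangle inequality gives $\sqrt{U(\omega_J)}\le\|g_k\|/\sqrt{\omega_J}+\sqrt{\Delta_k}$. Hence
$$\int\sqrt{U(\omega_J)}\,ds\le\frac{\sqrt\kappa}{\mu\sqrt\Lambda}+\sqrt\kappa.\tag{3.10}$$
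The left side is at least $I_J$, and $\sqrt\kappa\le\mathcal E$. Thus $\Gamma=O(\sqrt\kappa/(\mu\sqrt\Lambda))$. By (3.6), $N^2=O(\sqrt\kappa\,\mu^{-3})$. This contradicts (a) for large $C_n$.

For (b), use only $\omega=\Lambda m$, with $\Lambda=\mu^2N/192$ and $\chi=h(8\Lambda X)$. Then (3.6) and (3.8)–(3.10) hold with absolute constants. The quotient $V/U$ has modulus at most $2\sqrt\kappa$. At a vertex it becomes $(V/U)\sin\theta_k+\tau_k$, and on an edge
$$d(V/U)=-\frac{X+\omega V^2}{U^2}\,ds+O(\Lambda\sqrt\kappa)|dF|.$$
Adding the changes of $\chi V/U$ gives $\int\chi U^{-2}ds=O(\Lambda\Gamma)$. By (3.9) and Hölder's inequality,
$$\Gamma/4\le\left(\int\chi\sqrt U\,ds\right)^{4/5}\left(\int\chi U^{-2}ds\right)^{1/5}.$$
Now (3.10) gives $\Gamma=O(\sqrt\kappa\,\mu^{-1}\Lambda^{-1/4}+\mathcal E)$. Thus $N^{7/4}=O(\sqrt\kappa\,\mu^{-5/2})$, which contradicts (b) for large $C$. □

## 4. Construction of slow runs

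**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. Let $0<\mu\le1/2$, $\kappa\ge C_0\mu^{-2}$ and $n\ge4$. Then there are a quadratic satisfying Assumption 1 and a point $x_0$ for which Algorithm 1 gives*
$$F_k\ge\frac{F_0}2\exp\left(-\frac{k}{c(\kappa^{1/4}\mu^{-3/2}+\mu^2\kappa)}\right)\qquad\text{for all }k\ge0.$$

In the main example, the first two coordinates of the iterates travel around a thin ellipse. The third coordinate zigzags, which forces many small steps. The fourth is almost always negligible, but at chosen times it becomes large for two iterations and switches the zigzag on or off. The run lingers near the ends of the long axis, where an iteration decreases $f$ very little, and passes the flat sides quickly.

### 4.1. The normalized iteration

Let $\eta>0$ be a sufficiently small absolute constant, and suppose that
$$\lambda\ge\eta^{-4},\qquad\mu\lambda^3\le\eta^4.\tag{4.1}$$
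The constants in $O(\cdot)$ and $\asymp$ do not depend on $\eta,\lambda,\mu$. Put
$$A=\operatorname{diag}(m,M,1,B),\quad m=\mu^2\lambda^{-8},\quad M=\mu^2\lambda^{-6},\quad B=\eta^{-4},\quad H=\operatorname{diag}(m,M).$$
Rescale the directions by positive factors, and write
$$d_k=(\bar d_k,\mu\varphi_k,\mu\psi_k),\qquad\bar d_k=(\cos\vartheta_k,\sin\vartheta_k),\qquad g_k=(\bar g_k,a_k,b_k).$$
With $\nu_k=\|\bar d_{k-1}-\mu\gamma_k\bar g_k\|$, Algorithm 1 becomes
$$\nu_kd_k=d_{k-1}-\mu\gamma_kg_k,\qquad\gamma_k=\frac{\max\{\|d_{k-1}\|\|r_{k-1}\|,\ d_{k-1}^Tr_{k-1}/\mu\}}{g_k^Tr_{k-1}},\tag{4.2}$$
$$g_{k+1}=g_k+(t_k/\mu)Ad_k,\qquad g_{k+1}^Td_k=0.\tag{4.3}$$
Define
$$R_k=\bar d_k^TH\bar d_k,\quad\sigma_k=-\bar g_k^T\bar d_{k-1}/\mu,\quad\sigma_k'=-\bar g_k^T\bar d_k/\mu,\quad S_k=\sigma_k/\|\bar g_k\|.$$
Then $\|H\bar d_k\|\le\sqrt{MR_k}\le\lambda R_k$, and
$$\sigma_k=\varphi_{k-1}a_k+\psi_{k-1}b_k,\qquad\sigma_k'=\frac{\sigma_k+\gamma_k\|\bar g_k\|^2}{\nu_k},\qquad\sigma_{k+1}=\sigma_k'-\frac{t_kR_k}{\mu^2}.\tag{4.4}$$

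### 4.2. Two switches

We first compute in a limiting model, in which $\bar g$ is constant, $\|d_k\|=\nu_k=1$, $R_k=0$ and $B=\infty$. The model serves only to define certain smooth functions. Lemma 3 will compare it with the actual formulas.

Suppose that $\psi_{k-1}=b_{k-1}=0$, $a_{k-1}a_k<0$ and $\sigma_k>0$. Put
$$a=|a_k|,\qquad p=|a_{k-1}|,\qquad y=a+p,\qquad|b_k|=\xi a.$$
Use the first entry of the maximum in (4.2). Step $k$ then changes only the fourth gradient coordinate, and reverses its sign. Setting $\psi_{k+1}=b_{k+2}=0$ afterwards, we obtain
$$\begin{gathered}\gamma_k=\frac{\sqrt{y^2+\xi^2a^2}}{ay+\xi^2a^2},\qquad|b_{k+1}|=\frac1{\gamma_{k+1}}=\frac{\|\bar g\|^2+a^2}{\xi a},\\ |\varphi_{k+1}|=(\gamma_k+\gamma_{k+1})a-|\varphi_{k-1}|,\qquad|a_{k+2}|=\frac{\sigma_k+(\gamma_k+\gamma_{k+1})\|\bar g\|^2}{|\varphi_{k+1}|}.\end{gathered}\tag{4.5}$$
Here $\varphi_{k+1}$ and $a_{k+2}$ have the sign opposite to $a_k$, provided that the expression for $|\varphi_{k+1}|$ is positive. We call the pair $k,k+1$ a *pulse*.

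Formula (4.2) produces the following values of $\operatorname{sign}(b_k)\psi_{k+1}$ and $\operatorname{sign}(a_k)\varphi_{k+2}$, respectively:
$$E=1-\gamma_k\xi a,\qquad P=\sqrt{1+\frac{b_{k+1}^2}{(a+|a_{k+2}|)^2}}-|\varphi_{k+1}|.\tag{4.6}$$

**Lemma 2.** *(a) (Exit.) Take $\bar g=0$, $|\varphi_{k-1}|=\varphi$, $a=1/\varphi$ and $p=1/(1-\varphi)$. The map $(\varphi,\xi)\mapsto(E,P)$ has a zero $(\varphi_*,\xi_*)$ with nonsingular Jacobian. At this zero, $0.85<\varphi_*<0.92$ and $\rho_*:=|\varphi_{k+1}|>1$.*

*(b) (Entry.) Take $\|\bar g\|=1$, $|\varphi_{k-1}|=\rho$, $p=u$ and $a=1/u$. Put $\xi(u)=\sqrt{(u^2+1)/(u^2-1)}$. Near $(\rho_*,\varphi_*)$ there is a smooth function $u(\rho,\varphi)>1$ such that $E=0$, $P=\varphi$ and $\partial E/\partial\xi\ne0$ at $\xi=\xi(u)$.*

*In both cases $|\varphi_{k+1}|>0$ and $\|\bar g\|^2<a|a_{k+2}|$. Moreover, the first entry of the maximum is strictly larger at index $k$.*

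*Proof.* We have
$$(\gamma_k\xi a)^2-1=\frac{ya^2[\xi^2(p-a)-(p+a)]}{(ay+\xi^2a^2)^2}.$$
Thus, for $p>a$, the function $E$ has a simple zero in $\xi$ at $\xi^2=(p+a)/(p-a)$. The two entries of the maximum at index $k$ are $\sqrt{y^2+\xi^2a^2}$ and $|\varphi_{k-1}|y$.

(a) The curve $E=0$ is $\varphi=(1+\xi^{-2})/2$, with $\xi>1$. On it,
$$\rho:=|\varphi_{k+1}|=\tfrac12(2\xi-1)(1+\xi^{-2}),\qquad P=\sqrt{1+\rho^2/(1+\xi^2)^2}-\rho.$$
Here $\rho(1)=1$ and $\rho'=1-\xi^{-2}+\xi^{-3}>0$. The equation $P=0$ reads
$$\rho^2[1-(1+\xi^2)^{-2}]=1.$$
The left side has positive derivative. It is below $1$ at $\xi=1.1$ and above $1$ at $\xi=1.15$. So $P$ has a simple zero along the curve $E=0$, which proves (a). The final assertions follow from $\varphi<1$ and $\bar g=0$.

(b) Put $z=(1-u^{-4})^{-1/2}$, and consider $z>\rho$. At $\xi=\xi(u)$, the formulas give $E=0$, $\sqrt{y^2+\xi^2a^2}=zy$, and
$$|\varphi_{k+1}|=z-\rho,\qquad a|a_{k+2}|=\frac{z+\rho u^{-2}}{z-\rho}>1,$$
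$$P=\sqrt{1+(z-\rho)^2\big(1-\sqrt{1-z^{-2}}\big)^2}-(z-\rho).$$
The factor $1-\sqrt{1-z^{-2}}$ lies in $(0,1)$ and decreases with $z$. Hence $\partial P/\partial z<0$, and $P$ decreases from $1$ to $-\infty$. The implicit function theorem gives $u(\rho,\varphi)$. □

### 4.3. Trial sequences

Put $q=\varphi_*(1-\varphi_*)$. Let $l_0$ and $l_1$ be odd integers nearest to $\eta^{-4}$ and $2q\ln2/\sqrt M$, respectively. Thus $l_1\asymp\lambda^3/\mu$.

A *cycle* has local indices $0,\dots,l+3$, with pulses at $1,2$ and at $l+1,l+2$. Steps $1$ and $l+1$ are *short*, step $l+3$ is *long*, and the others are *ordinary*.

We begin with an *initial cycle*, which has $l=l_0$ and starts at local index $3$. It is followed by any fixed finite number of *rounds*. A round consists of one *slow* cycle with $l=l_1$, followed by $\lfloor2.58/(\mu\sqrt{l_0})\rfloor$ *fast* cycles with $l=l_0$.

Let $D_k$ be the distance from $k$ to the nearest pulse index. We introduce a box of unknowns:

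- $w=(w_1,w_2,w_3)\in[-\eta,\eta]^3$ for each cycle, with $w_1$ omitted in the initial cycle;
- $|\psi_k|\le\eta^32^{-D_k}$ for each ordinary or long step;
- $|\varphi_k|\le\eta^3$ for each long step;
- $|\xi_k|\le\eta^22^{-D_k}$ for each non-pulse index other than the very first.

In each cycle put $\xi_{l+1}=\xi_*+w_3$. Except in the initial cycle, also put
$$u=u(\rho,\varphi_*+w_2),\qquad\xi_1=\xi(u)+w_1,$$
where $\rho$ is the value of $|\varphi_{l+2}|$ in the preceding cycle. For the gradient after the last step, use $w=0$ and $\xi_0=0$.

A point of the box defines a *trial sequence*. It starts from
$$d_3=-g_3=\big(\cos\tfrac{7\pi}{12},\ \sin\tfrac{7\pi}{12},\ \mu(\varphi_*+w_2),\ \mu\psi_3\big).$$
Later directions are computed by (4.2), except that the first entry of the maximum is always used at indices $2$, $l+2$ and $l+3$. The steps are taken as follows.

- A short step follows (4.3).
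- In an ordinary step, replace the computed $\psi_k$ by the corresponding unknown. Move $\bar g$ and $a$ according to (4.3), set $b_{k+1}=\xi_{k+1}a_{k+1}$, and choose $t_k$ so that $g_{k+1}^Td_k=0$.
- In a long step, replace both $\varphi_k$ and $\psi_k$ by the unknowns. Put $\hat g=\bar g_k+(\mu\sigma_k'/R_k)H\bar d_k$. Set $a_{k+1}=-\operatorname{sign}(a_k)u\|\hat g\|$, using the $u$ of the next cycle, and set $b_{k+1}=\xi_{k+1}a_{k+1}$. Move $\bar g$ according to (4.3), choosing $t_k$ so that $g_{k+1}^Td_k=0$.

Each equation for $t_k$ is linear. The identities (4.4) hold for trial sequences.

The *defects* of a cycle are
$$\psi_{k-1}-\gamma_kb_k-\nu_k\psi_k\quad(k=2,\ l+2),\qquad\varphi_{k-1}-\gamma_ka_k-\nu_k\varphi_k\quad(k=l+3),$$
multiplied by the signs used in (4.6). The initial cycle has only the last two.

**Lemma 3.** *For small $\eta$, the trial sequence is well defined, depends continuously on the unknowns, and has the following properties.*

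*(a) We have $\gamma_k|a_k|\asymp1$, $\nu_k=1+O(\mu^2)$, $|b_k|=O(2^{-D_k}|a_k|)$ and $t_k>0$. Ordinary steps have $t_k\asymp|a_k|+|a_{k+1}|$. Short steps have $t_k=O(|a_k|)$. Long steps have $t_k\asymp\mu^2|a_k|/R_k$ and $|a_{k+1}|\le|a_k|$.*

*(b) The defect vector of a cycle is $Lw+O(\eta^2)$, where $L$ is a fixed invertible matrix. It has order two for the initial cycle and order three otherwise.*

*(c) We have $g_{k+1}^Tg_k<0$ at $k=2,l+2,l+3$.*

*(d) Outside the initial cycle, $\|g_k\|\asymp|a_k|\asymp(1+S_k)\|\bar g_k\|$ and $|a_{k+1}|=O(|a_k|)$. In a slow cycle, $R_k\asymp M$ and $S_k=O(\lambda^3)$. In a fast cycle, $S_k=O(\sqrt{l_0})$ and $\vartheta$ increases by $(1+O(\eta))\mu\sqrt{l_0}$.*

*Proof.* We use induction over cycles. Write $\bar d^\perp=(-\sin\vartheta,\cos\vartheta)$. The hypothesis at the start of a noninitial cycle is
$$\begin{gathered}\rho=\rho_*+O(\eta),\quad\frac{|a_0|}{\|\bar g_0\|}=u+O(\eta^2),\quad\gamma_0|a_0|=\rho+O(\eta^2),\\ S_0=O(\eta^2),\qquad\bar g_0^T\bar d_{-1}^\perp<0.\end{gathered}\tag{4.7}$$
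For a slow cycle we also assume that $\vartheta_{-1}\in[\pi/2,2\pi/3]$ modulo $\pi$.

*Step 1: entry.* Scale the gradients so that $\|\bar g_0\|=1$. By (4.4) and (4.7), the coordinates $a_0,a_1$ have opposite signs, and
$$|\varphi_0|=\rho+O(\eta^2),\qquad\sigma_1=\rho/u+O(\eta^2),\qquad|a_1|=1/u+O(\eta^2).$$
These are the data of Lemma 2(b).

In the short step, $|\psi_1|=1+O(\eta)$, so $t_1\asymp1/B$. The first three coordinates of $r_1$ are therefore $O(1/B)$, while the fourth has modulus of order one.

The terms omitted by the model come from the small unknowns, $1/B$, $M/\mu^2$ and $\mu^2$. Each is $O(\eta^2)$. Only a fixed number of operations is involved, and Lemma 2 bounds their denominators away from zero. Hence (4.5) and (4.6) hold with error $O(\eta^2)$. The first entry of the maximum is selected at index $1$ by Lemma 2, and at index $3$ because $P>0$.

Taylor expansion shows that the first defect is $L_1w_1+O(\eta^2)$ and that
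$$|\varphi_3|=\varphi_*+w_2+L_2w_1+O(\eta^2),\tag{4.8}$$
with fixed constants $L_1\ne0$ and $L_2$. Lemma 2 also gives $S_3\asymp1$ and $g_3^Tg_2<0$.

*Step 2: the zigzag.* Let $4\le k\le l$. Suppose so far that the signs of $a$ alternate, that $|\varphi|\in[1/20,19/20]$, and that $S$ is bounded below by a positive constant. Put $y=|a_k-a_{k-1}|$. Then $y\asymp|a_k|\asymp\sigma_k\asymp t_{k-1}$.

The first two coordinates of $r_{k-1}$ are $O(\mu\lambda^{-6}y)$, and the fourth is $O(\eta^22^{-D_k}y)$. The second entry of the maximum is $(|\varphi_{k-1}|+O(\eta^2))y$, so the first is larger. Therefore $\varphi$ changes sign, and
$$\gamma_k|a_k|=1+O(e_k),\qquad|\varphi_k|=1-|\varphi_{k-1}|+O(e_k),\tag{4.9}$$
where $e_k=\mu^2+\mu\lambda^{-6}+\eta^44^{-D_k}$. Since $l=O(\lambda^3/\mu)$, condition (4.1) gives $\sum e_k=O(\eta^4)$. Thus $|\varphi_k|$ alternates between values within $O(\eta)$ of $\varphi_*$ and $1-\varphi_*$. As $l$ is odd,
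$$|\varphi_l|=|\varphi_3|+O(\eta^4).\tag{4.10}$$
The orthogonality condition gives
$$t_k=(1+O(\eta^3))\left(\frac{\sigma_k'}{\varphi_k^2}+\frac{|a_k|}{|\varphi_k|}\right)=\frac{\sigma_k}{q|\varphi_k|}\big(1+O(\eta+S_k^{-2})\big).$$
So $\sigma_{k+1}=\sigma_k'(1+O(\lambda^{-6}))>0$, and $a$ changes sign again. It remains to control $S$ and $\vartheta$.

In the initial cycle, $\sigma_3'=1/\mu$. Each ordinary step changes $\bar g$ by $O(\lambda^{-6})$ and $\bar d$ by $O(\mu^2)$. Throughout its zigzag we therefore have
$$\bar g_k=-\bar d_k+O(\eta^2),\qquad\vartheta_k=7\pi/12+O(\eta^2),\qquad S_k\asymp1/\mu.\tag{4.11}$$

In the other cycles, $\|\bar g_{k+1}-\bar g_k\|=O(\mu\lambda^{-6}S_k)\|\bar g_k\|$. As long as $S_k=O(\lambda^3)$, equations (4.4) and (4.1) yield
$$S_{k+1}^2-S_k^2=2|\varphi_{k-1}|+\frac{\varphi_{k-1}^2}{S_k^2}-\frac{2S_k^2R_k}{\mu^2q|\varphi_k|}+O(\eta).\tag{4.12}$$
In particular, $S_k^2$ increases by an amount of order one whenever $S_k/\lambda^3$ is small. This maintains the lower bound on $S$.

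Since $\mu S_k$ is small, $-\bar g_k$ stays nearly parallel to $\bar d_{k-1}^\perp$, with the same orientation. Hence
$$\vartheta_k-\vartheta_{k-1}=(1+O(\eta))\,\mu|\varphi_{k-1}|/S_k.\tag{4.13}$$

In a fast cycle, the negative term in (4.12) is $O(\eta)$. Thus $S_k^2\asymp k$ and $S_k^2=(1+O(\eta))k+O(\ln k)$. Summing (4.13) gives the rotation $(1+O(\eta))\mu\sqrt{l_0}$.

In a slow cycle, we have $R_k\asymp M$ as long as $\vartheta_k\in[1.5,2.7]$ modulo $\pi$. Put $Z_k=S_k^2R_k/(\mu q)^2$. Add (4.12) for two consecutive steps and use $R_{k+1}-R_k=O(M\mu/S_k)$. This gives
$$Z_{k+2}-Z_k=\frac{2R_k}{\mu^2q^2}\big(1-Z_k+O(\eta+S_k^{-2})\big).$$
Hence $Z_k\le2$ and $S_k\asymp\min\{\sqrt k,\lambda^3\}$. After $O(\lambda^6\ln(1/\eta))$ steps, $Z_k=1+O(\eta)$. By (4.1), these first steps form a fraction $O(\eta)$ of the cycle and change $\vartheta$ by $O(\eta)$. From then on,
$$\vartheta_{k+2}-\vartheta_k=(1+O(\eta))\sqrt M\,|\sin\vartheta_k|/q.$$
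Reduce $\vartheta$ modulo $\pi$. By the choice of $l_1$, the cycle increases $\ln\tan(\vartheta/2)$ by $\ln2+O(\eta)$. The final angle is thus within $O(\eta)$ of
$$[2\arctan2,\ 2\arctan(2\sqrt3)]\subset[2.21,2.59].\tag{4.14}$$
In particular, the angle never leaves $[1.5,2.7]$.

*Step 3: exit.* In every cycle we now have $1/S_l=O(\eta^2)$. Scale the gradients so that $\sigma_{l+1}=1$. Then $\|\bar g_{l+1}\|=O(\eta^2)$ and $\sigma_l=1+O(\eta^2)$. By (4.9), the data at index $l+1$ agree, up to $O(\eta^2)$, with those of Lemma 2(a) for $\varphi=|\varphi_l|$.

The comparison in Step 1 applies again. The last two defects equal the nonsingular Jacobian of Lemma 2(a) applied to $(|\varphi_l|-\varphi_*,w_3)$, plus $O(\eta^2)$. Together with (4.8) and (4.10), this proves (b). We also obtain $|\varphi_{l+2}|=\rho_*+O(\eta)$ and $g_{l+3}^Tg_{l+2}<0$. The entry and exit together change $\vartheta$ by only $O(\mu)$.

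*Step 4: the long step.* Let $k=l+3$. We have $\|\hat g-\bar g_k\|\le\mu\sigma_k'\sqrt{M/R_k}$. This is $O(\eta^2)\|\bar g_k\|$ in both fast and slow cycles. In the initial cycle, (4.11) gives
$$\hat g=\cot(7\pi/12)\,\bar d_k^\perp+O(\eta^2).\tag{4.15}$$
In all cases $\hat g$ is a negative multiple of $\bar d_k^\perp$, and $\|\hat g\|\asymp\|\bar g_k\|=O(\eta^2)|a_k|$.

By (4.4), $\sigma_{k+1}=O(\eta^3)\|\hat g\|$. It follows that
$$t_k=\frac{\mu^2(\sigma_k'-\sigma_{k+1})}{R_k}\asymp\frac{\mu^2|a_k|}{R_k},\qquad\|\bar g_{k+1}-\hat g\|\le\mu\lambda|\sigma_{k+1}|.$$
Up to factors $1+O(\eta^2)$, we now have
$$\|d_k\|\|r_k\|=|a_k|,\qquad d_k^Tr_k/\mu=|\varphi_{l+2}||a_k|,\qquad g_{k+1}^Tr_k=-g_{k+1}^Tg_k=|a_{k+1}||a_k|.$$
Since $\rho_*>1$, the next direction uses the second entry of the maximum. This proves (4.7) for the next cycle and completes (c).

Finally, the fast cycles of a round add $2.58+O(\eta)$ to the angle in (4.14). The result is within $O(\eta)$ of $[4.79,5.17]$, which lies in the interior of $\pi+[\pi/2,2\pi/3]$. So the next slow cycle starts in the required interval, and errors do not accumulate from round to round. The first slow cycle starts there by (4.11).

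These estimates also give (a) and (d). All denominators are nonzero and all signs used are constant on the box, which gives continuity. □

### 4.4. Exact runs

**Lemma 4.** *For some point of the box, the trial sequence is a run of Algorithm 1.*

*Proof.* Define a continuous map on the box. Replace each $w$ by $w-L^{-1}(\text{defects})$, and replace the other unknowns by
$$\psi_k\leftarrow\frac{b_{k+1}-b_k}{Bt_k},\qquad\varphi_k\leftarrow\frac{a_{k+1}-a_k}{t_k},\qquad\xi_k\leftarrow\frac{\psi_{k-1}-\nu_k\psi_k}{\gamma_ka_k}.$$
In the last formula, $k$ is not a pulse index, so neither step $k-1$ nor step $k$ is short. By Lemma 3, the four kinds of new values are, respectively,
$$O(\eta^2),\qquad O(\eta^42^{-D_k}),\qquad O(\lambda^{-6}),\qquad O(\eta^32^{-D_k}).$$
For small $\eta$, independently of the number of rounds, the map sends the box into itself. Brouwer's theorem gives a fixed point.

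At the fixed point the defects vanish, and all replaced coordinates satisfy (4.2) and (4.3). It remains to justify using the first entry of the maximum at indices $2,l+2,l+3$. The coefficient used there is positive, and $g_{k+1}^Tg_k<0$ by Lemma 3(c). By (2.2), it is smaller than $\beta_k^{HS}$. So the first entry is indeed the larger one. The first direction is the negative gradient by construction. □

**Lemma 5.** *Under (4.1), there is an infinite run of Algorithm 1 for this matrix $A$ such that $F_k\ge\frac12F_0\exp(-O(\eta^{-2}\mu^2\lambda^{-2})k)$ for all $k$. Here $k$ counts iterations from the start.*

*Proof.* Consider the run of Lemma 4. By (4.15), both the starting value of $F$ and its value after the initial cycle are $(1+O(\eta))\cos^2(7\pi/12)/m$.

In later cycles, $\mu S_k\sqrt{M/R_k}$ is small. Also $(\bar d_k^\perp)^TH^{-1}\bar d_k^\perp=R_k/(mM)$. Therefore
$$F_k\ge\bar g_k^TH^{-1}\bar g_k\asymp\|\bar g_k\|^2R_k/(mM).$$
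Since $\Delta_k=t_k\gamma_k\|g_k\|^2/\nu_k$, Lemma 3 gives
$$\frac{\Delta_k}{F_k}=\begin{cases}O(\mu^2S_k^2\,mM/R_k^2)&\text{for a long step},\\ O((1+S_k)^2\,mM/R_k)&\text{otherwise}.\end{cases}$$
Over a slow cycle these ratios sum to $O(\mu^2\lambda^4+l_1\lambda^6m)=O(\mu\lambda)$.

Let $R(\vartheta)=m\cos^2\vartheta+M\sin^2\vartheta$. Since $|(\ln R)'|\le2\lambda$, this function is nearly constant during a fast cycle. As $l_0M\le\mu^2$, the sum over that cycle is $O(\mu^2l_0\,mM/R^2)$. Each fast cycle advances $\vartheta$ by about $\mu\sqrt{l_0}$. S o the fast cycles of one round contribute
$$O\left(\mu\sqrt{l_0}\int_0^\pi\frac{mM}{R(\vartheta)^2}\,d\vartheta\right)=O\left(\mu\sqrt{l_0}\,\frac{m+M}{\sqrt{mM}}\right)=O(\eta^{-2}\mu\lambda).$$
By (4.1), this is $O(\eta)$. Thus a round decreases $\ln F$ by $O(\eta^{-2}\mu\lambda)$ and lasts at least $l_1\asymp\lambda^3/\mu$ iterations. The asserted bound holds for any prescribed finite number of iterations.

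The starting points lie in a compact set that excludes the minimizer. Let the number of rounds tend to infinity, and take a convergent subsequence. Each iterate depends continuously on the start as long as the preceding gradients are nonzero. By induction on $k$, the limiting run satisfies the bound for every $k$. □

The term $\mu^2\kappa$ comes from a simpler example.

**Lemma 6.** *Let $\kappa\ge128\mu^{-2}$ and $A=\operatorname{diag}(m,1)$ with $m=1/\kappa$. Some run of Algorithm 1 satisfies $F_k\ge F_0\exp(-128k/(\mu^2\kappa))$ for all $k$.*

*Proof.* Let $d=(\cos\vartheta,\sin\vartheta)$ with $\mu/4\le\vartheta\le3\mu/4$. The angle $\omega$ between $d$ and $Ad$ satisfies $\cos\omega\le\vartheta+m/\vartheta\le\mu$. So the safeguard is active.

By (2.4), the next direction is obtained by a clockwise rotation through $\arctan(\mu/\sin\omega)$. This angle lies in $[\arctan\mu,\arcsin\mu]\subset(\mu/2,3\mu/2)$. By continuity, it equals $2\vartheta$ for some $\vartheta$.

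Start with this $d$ as $-g_0$. By symmetry, the directions alternate between the angles $\pm\vartheta$. For $k\ge1$,
$$\frac{\Delta_k}{F_k}=\frac{m\sin^22\vartheta}{(m\cos^2\vartheta+\sin^2\vartheta)^2}\le\frac{64}{\mu^2\kappa}\le\frac12.$$
For $k=0$, the ratio is at most $m/(\sin\vartheta\cos\vartheta)^2$, which satisfies the same bound. □

*Proof of Theorem 2.* Fix $\eta$ small enough for Lemmas 3–5, and take $C_0=\eta^{-36}$. Put $\lambda=(\eta^4\mu^2\kappa)^{1/8}$. Then $\lambda\ge\eta^{-4}$, $B/m=\kappa$, and
$$\lambda^2/\mu^2=\eta\,\kappa^{1/4}\mu^{-3/2}.$$
If $\mu\lambda^3\le\eta^4$, use the better of Lemmas 5 and 6. Otherwise $\mu^2\kappa=\eta^{-4}\lambda^8\ge\eta^4\lambda^2/\mu^2$, and Lemma 6 suffices. To reach dimension $n$, repeat an eigenvalue and start the additional coordinates at their minimizer. □

## 5. Application to iteration complexity

Theorems 1 and 2 give the following.

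**Corollary 1.** *Let $n\ge4$, $0<\mu\le1/2$, $\kappa\ge C_0\mu^{-2}$ and $0<\epsilon\le1/4$. After adjusting the constants,*
$$c\big(\kappa^{1/4}\mu^{-3/2}+\mu^2\kappa\big)\le\frac{N_n(\epsilon,\kappa,\mu)}{\ln(1/\epsilon)}\le C_n\big(\kappa^{1/4}\mu^{-3/2}+\mu^{2/3}\kappa\big).$$
*If also $\kappa\le\mu^{-26/9}$, then*
$$N_n(\epsilon,\kappa,\mu)=\Theta\big(\kappa^{1/4}\mu^{-3/2}\ln(1/\epsilon)\big),$$
*with constants depending only on $n$.*

When $\kappa$ is a fixed large multiple of $\mu^{-2}$, this is the order of steepest descent, although by Remark 1 the method is exactly linear CG for $\kappa$ up to about $4/\mu^2$. For every $\kappa\ge C_0\mu^{-2}$, the lower bound is at least a constant times $\mu^{-1/3}\sqrt\kappa\ln(1/\epsilon)$.

On a quadratic, the exact step satisfies the weak and strong Wolfe conditions whenever the sufficient decrease parameter is at most $1/2$. For such parameters, no guarantee valid for all Wolfe steps can beat the lower bound, whatever the choice of $c_k$.

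## 6. Conclusions

We have determined the worst-case order of HTHP with exact line search on convex quadratics, in every fixed dimension $n\ge4$ and for $C_0\mu^{-2}\le\kappa\le\mu^{-26/9}$. Four variables and the standard first direction already attain it.

The slow runs have carefully tuned starting points, and the constants are too large to give a useful numerical bound at the value $\mu=0.02$ used in [7]. Two gaps remain. The bounds do not match for larger $\kappa$. For unbounded dimension and $C_0\mu^{-2}\le\kappa\le\mu^{-26/9}$, they place the number of iterations per digit between the orders $\mu^{-2}(\mu^2\kappa)^{1/4}$ and $\mu^{-2}(\mu^2\kappa)^{2/7}$.

## References

1. A. B. Abubakar, P. Kumam, M. Malik, P. Chaipunya, A. H. Ibrahim, A hybrid FR-DY conjugate gradient algorithm for unconstrained optimization with application in portfolio selection, *AIMS Math.*, **6** (2021), 6506–6527.
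2. H. P. Crowder, P. Wolfe, Linear convergence of the conjugate gradient method, *IBM J. Res. Develop.*, **16** (1972), 431–433.
3. S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.
4. J. Deepho, A. B. Abubakar, M. Malik, I. K. Argyros, Solving unconstrained optimization problems via hybrid CD-DY conjugate gradient methods with applications, *J. Comput. Appl. Math.*, **405** (2022), 113823.
5. M. R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Stand.*, **49** (1952), 409–436.
6. I. Kuruzov, I. Dorofeev, A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.
7. M. Malik, I. M. Sulaiman, A. B. Abubakar, G. Ardaneswari, Sukono, A new family of hybrid three-term conjugate gradient method for unconstrained optimization with application to image restoration and portfolio selection, *AIMS Math.*, **8** (2023), 1–28.
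8. J. Moser, Geometry of quadrics and spectral theory, in: *The Chern Symposium 1979*, Springer, 1980, 147–188.
9. J. Nocedal, S. J. Wright, *Numerical optimization*, 2nd ed., Springer, 2006.
10. E. Polak, G. Ribière, Note sur la convergence de méthodes de directions conjuguées, *Rev. Française Informat. Recherche Opérationnelle*, **3** (1969), 35–43.
11. B. T. Polyak, The conjugate gradient method in extremal problems, *USSR Comput. Math. Math. Phys.*, **9** (1969), 94–112.
12. M. J. D. Powell, Some convergence properties of the conjugate gradient method, *Math. Program.*, **11** (1976), 42–49.
13. J. Yin, J. Jian, X. Jiang, M. Liu, L. Wang, A hybrid three-term conjugate gradient projection method for constrained nonlinear monotone equations with applications, *Numer. Algorithms*, **88** (2021), 389–418.
14. P. Zgliczyński, M. Gidea, Covering relations for multidimensional dynamical systems, *J. Differential Equations*, **202** (2004), 32–58.
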